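# Information Source Finding with Querying: Exact Asymptotics of the Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A querier observes a large snapshot of a diffusion on a $d$-regular tree and must name its source with probability $1-\delta$. It may ask nodes whether they are the source and, if not, who informed them. The two answers are truthful with probabilities $p$ and $q$. Choi et al. gave necessary and sufficient budgets for this task, but their bounds do not match. We determine the optimal non-adaptive budget up to a factor $1+o(1)$, for all $d,p,q$. For $p<1$ it is a constant times $\sqrt L\,e^{2\sqrt{\gamma L}}$, where $L=\log(1/\delta)$ and $\gamma=1-\log(d-1)/(d-2)$. With noisy answers, the optimal adaptive budget is $\Theta(L)$. If $q\le 1-1/d$ or $p\ge0.89$, it is asymptotic to $L/\min\{B,C\}$, for an explicit Bhattacharyya distance $B$ and Chernoff information $C$. In the remaining range we determine it within a factor of two. These results also give the adaptivity gap, which is subpolynomial in $1/\delta$.

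## I. Introduction

The origin of a rumor, a virus or an epidemic is hard to recover from the set of affected nodes. Even on a regular tree, the best estimator based on one snapshot fails with constant probability [2]. High confidence requires side information, and one way to obtain it is to question the infected nodes.

Choi, Moon, Woo, Son, Shin and Yi [1] studied *identity with direction* (id/dir) queries with untruthful answers. They considered non-adaptive (**NA**) querying, in which all respondents are fixed in advance, and adaptive (**AD**) querying. Write $L=\log(1/\delta)$. For restricted classes of algorithms, they report the following budgets for detection probability $1-\delta$ when $p<1$:

- NA-querying: $\Omega(\delta^{-1/2}/\log L)$ is necessary and $O(\delta^{-1}/\log L)$ is sufficient.
- AD-querying: $\Omega(L/\log L)$ is necessary and $O(L^2/\log L)$ is sufficient.

Other results improve these sufficient budgets. Addario-Berry et al. [5] showed that $e^{O(\sqrt L)}$ candidates contain the source with probability $1-\delta$. Repeated questioning of these candidates gives an NA budget $e^{O(\sqrt L)}$, and noisy search among them [7], [9] gives an AD budget $O(L)$. This leaves the NA budget undetermined by a factor $e^{\Theta(\sqrt L)}$, and it does not give the sharp dependence on $p$ and $q$ in either scheme.

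We optimize over all querying strategies. Our contributions are as follows.

**(a)** We find the optimal NA budget up to a factor $1+o(1)$ for all parameters (Theorems 1 and 2). Untruthful identity answers cost a factor of order $\sqrt L$ over truthful ones. Majority voting at each candidate would cost a factor of order $L$.

**(b)** We prove that the optimal AD budget is $\Theta(L)$ whenever some answer is noisy, and we give its constant (Theorems 3 and 4). The constant is exact except possibly when both $q>1-1/d$ and $p<0.89$. There our bounds differ by at most a factor of two.

**(c)** We deduce the adaptivity gap (Theorem 5). We also identify two orders reported in [1] that need correction.

Section II reviews related work, and Section III fixes the model. Sections IV and V state the results for the two schemes. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

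***(1) Estimation from a snapshot.*** Shah and Zaman [2] introduced rumor centrality and showed that it is proportional to the likelihood on regular trees. Bubeck, Devroye and Lugosi [4] constructed confidence sets of bounded size for the root of a growing tree, and Khim and Loh [3] did so for diffusions. Crane and Xu [6] showed that ranking by posterior probability is optimal. The closest result to ours on this side is the confidence set size $e^{\Theta(\sqrt L)}$ of [5]. We use the Dirichlet description of subtree sizes from [3], [5]. To price queries we also need the local shape of the candidate set, which we derive.

***(2) Search with noisy answers.*** Feige et al. [7] studied noisy search in trees. Emamjomeh-Zadeh, Kempe and Singhal [8] queried weighted medians in graphs. Dereniowski, Łukasiewicz and Uznański [9] obtained $O(\log n+L)$ queries on $n$ nodes, with the optimal coefficient of $\log n$, by leaving the heaviest node out of the potential. In our problem $\log n=o(L)$, so the coefficient of $L$ is what matters. Our adaptive algorithm builds on these median rules, and its analysis uses capped weights as in online learning [15].

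Determining that coefficient is related to zero-rate coding with feedback [11], [14], although a query on a tree cannot partition the hypotheses freely. For two hypotheses the adaptive exponent is a Chernoff information [12], [13], and for more hypotheses [13] gives bounds. Our converses use the tilting and sphere-packing ideas of [10].

## III. Model and Goal

### A. Diffusion Model and MLE

Let $G$ be the infinite $d$-regular tree, $d\ge3$. Information spreads from a source under the SI model with unit-rate exponential delays, and $G_N$ is the subtree of the first $N$ infected nodes. The rumor centrality $R(v,T)$ is the number of infection orders of $T$ that start at $v$. By [2], a source at $v$ produces $T$ with probability $R(v,T)/D_N$, where $D_N$ depends only on $d$ and $N$. As in [1] the prior is uniform, so the posterior of $v$ is proportional to $R(v,G_N)$.

The MLE, called the rumor center, is a centroid $o$ of $G_N$. Root the snapshot at $o$, and let $f_z$ be the fraction of infected nodes in the subtree of $z$. The *weight* of $v$ is [2]

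$$u_v=\frac{R(v,G_N)}{R(o,G_N)}=\prod_{z\in(o,v]}\frac{f_z}{1-f_z},\tag{1}$$

where $(o,v]$ is the path from $o$ to $v$ without $o$. Weights do not increase away from $o$, so $V(x)=\{v:u_v\ge e^{-x}\}$ is a subtree.

All logarithms are natural. We write

$$b=d-1,\qquad \alpha=\frac1{d-2},\qquad \beta=\log b,\qquad \gamma=1-\alpha\beta\in(0,1),$$

$$\theta=\sqrt{\gamma/x},\qquad n(x)=\sqrt{\frac{\alpha}{2\gamma}}\;e^{2\sqrt{\gamma x}},\qquad M(\delta)=e^{2\gamma}\,n(L).\tag{2}$$

The *slack* of $v$ at level $x$ is $\sigma_v=\theta(x+\log u_v)$. Thus $V(x)=\{v:\sigma_v\ge0\}$.

### B. Querying Model

Fix $1/2<p\le1$ and $1/d<q\le1$. One unit of budget buys one id/dir query. The answer is $0$ ("I am the source") or $j\in\{1,\dots,d\}$ ("no, neighbor $j$ informed me"). Answers are independent given the source and the respondents. The answer has law $W_j$ if the source lies in direction $j$ from the respondent, and law $W_0$ if the respondent is the source:

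$$W_j(0)=1-p,\qquad W_j(j)=pq,\qquad W_j(k)=\frac{p(1-q)}{b}\quad(k\ne0,j),$$

$$W_0(0)=p,\qquad W_0(k)=\frac{1-p}{d}\quad(k\ne0).\tag{3}$$

The direction named by a lying source is not specified in [1]. We take it to be uniform.

For $0\le\lambda\le1$, with sums taken over the common support, put

$$J(\lambda)=-\log\sum_yW_0(y)^\lambda W_1(y)^{1-\lambda},\qquad J_1(\lambda)=-\log\sum_yW_1(y)^\lambda W_2(y)^{1-\lambda}.\tag{4}$$

When finite, these functions are concave and nonnegative. Define

$$C=\max_\lambda J(\lambda),\qquad B=\max_\lambda J_1(\lambda)=J_1(\tfrac12)=-\log\Big(1-p\big(\sqrt q-\sqrt{(1-q)/b}\big)^2\Big).$$

Both are positive. We have $C=\infty$ exactly when $p=1$, and $B=\infty$ exactly when $p=q=1$.

An NA strategy chooses the number of queries to each node from the snapshot alone. An AD strategy may also use earlier answers. Either uses at most $K$ queries and outputs a node $\hat v$. Randomization does not lower the Bayes error, so we consider deterministic strategies.

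### C. Goal

For either scheme, let $\mathcal E_N(K)$ be the least error probability with budget $K$. Lemma 1 below shows that it has a limit $\mathcal E(K)$ as $N\to\infty$. Let $K_{na}(\delta)$ and $K_{ad}(\delta)$ be the least $K$ with $\mathcal E(K)\le\delta$ in the two schemes. For fixed $d,p,q$ and $\delta\to0$, we ask:

- **Q1.** What are the asymptotics of $K_{na}(\delta)$ and $K_{ad}(\delta)$?
- **Q2.** How large is the adaptivity gap $AG(\delta)=K_{na}(\delta)/K_{ad}(\delta)$?

## IV. NA-Querying: Necessary and Sufficient Budgets

### A. Challenges and the Allocation Constant

Let $p<1$. Most nodes of $V(x)$ have bounded slack. For such a node, both the evidence needed to exclude it and its prior disadvantage against its parent are of order $1/\theta$ on the logarithmic scale. A query also helps to separate every pair whose connecting path passes through the respondent. The repetition counts must therefore be optimized jointly. We will show that this reduces to a deterministic problem.

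For an allocation $r\ge0$ on a tree with slacks $\sigma$, let $r(v,z)$ be the total allocation strictly between $v$ and $z$. Put

$$\Gamma_r(v,z)=\max_{0\le\lambda\le1}\big\{r_vJ(\lambda)+r_zJ(1-\lambda)+r(v,z)J_1(\lambda)-\lambda\sigma_v-(1-\lambda)\sigma_z\big\}.\tag{5}$$

**Definition 1.** For $s\ge0$, let $T_s$ be the complete $b$-ary tree of depth $\lfloor s/\beta\rfloor$, with slack $s-j\beta$ at depth $j$. An allocation on $T_s$ is *feasible* if $\Gamma_r(v,z)\ge0$ for all $v\ne z$. Let $c(s)$ be the least total of a feasible allocation. For $S\ge\beta$, put $\kappa_S=\int_{S-\beta}^Se^{-s}c(s)\,ds$.

Write $E_0=\min\{B,J(1/2)\}$.

**Proposition 1.** *The function $c$ is nondecreasing, and $\kappa=\kappa(d,p,q)=\lim_{S\to\infty}\kappa_S$ exists. Moreover,*

$$0\le\kappa-\kappa_S\le\frac{(S+1)e^{-S}}{E_0},\qquad \frac1{dC}\le\kappa\le\frac1{2J(1/2)}.$$

The optimal budget turns out to be

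$$K^*(\delta)=\begin{cases}\kappa\sqrt{L/\gamma}\;M(\delta),&p<1,\\ M(\delta),&p=1,\ q<1,\\ M(\delta)/d,&p=q=1.\end{cases}\tag{6}$$

### B. Necessary Budget

**Theorem 1.** *For all $d,p,q$, we have $K_{na}(\delta)\ge(1-o(1))K^*(\delta)$.*

The bound holds for every candidate set, every choice of repetition counts and every estimator. It has two notable consequences. First, any untruthfulness in identity answers forces a factor of order $\sqrt L$. Second, when identity answers are truthful, noisy direction answers save nothing to first order, while exact ones save a factor $d$.

### C. Sufficient Budget

Call $v\ne o$ *$\varepsilon$-regular* if $|\sigma_v-\sigma_z-\beta|\le\varepsilon$ for every child $z$ of $v$. All other nodes are *irregular*. For $p<1$ we use the following strategy.

> **Algorithm 1** (parameters $x,S,\varepsilon$).
> 1. Let $H$ be the set of nodes of $V(x)$ that are irregular or have slack above $S$. Query each $v\in H$ exactly $\lceil(\max\{\sigma_v,S\}+3)/(\theta E_0)\rceil$ times.
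> 2. Embed each component of $V(x)\setminus H$, with top node $z$, in $T_{\sigma_z+2S\varepsilon}$, sending $z$ to the root. Take an optimal feasible allocation $r$ on that tree, and query each node $v$ of the component $\lceil r_v/\theta\rceil$ times.
> 3. Output the node of $V(x)$ with the largest posterior probability.

***Rationale.*** The set $H$ is a small part of $V(x)$, so it can be queried heavily. Doing so separates the candidates into bounded components, each of which is handled by Definition 1.

**Theorem 2.** *For all $d,p,q$, we have $K_{na}(\delta)\le(1+o(1))K^*(\delta)$. Hence $K_{na}(\delta)\sim K^*(\delta)$.*

In particular $K_{na}(\delta)=\delta^{-o(1)}$. The order $\delta^{-1/2}/\log L$ reported in [1] as necessary concerns strategies that query a ball around the rumor center. If the repetition count may be chosen freely, that order fails even for this class. Indeed, a ball of radius $O(L/\log L)$ contains the source with probability $1-\delta/2$, by [3] or by (7) below with $k=h$. It has $\delta^{-o(1)}$ nodes, and majority voting over $O(L)$ identity answers per node completes the search.

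## V. AD-Querying: Necessary and Sufficient Budgets

### A. Challenges

There are only $e^{O(\sqrt L)}$ relevant candidates, so the AD budget is governed by an error exponent. We identify two obstructions. Adjacent candidates can be separated only by querying one of them, which limits the exponent to $C$. Candidates can also be spread so that every query splits them into essentially two groups, which limits it to $B$. An optimal algorithm must meet both limits at once, without spending a constant fraction of its budget on a preliminary stage.

### B. Necessary Budget

**Theorem 3.** *Unless $p=q=1$,*

$$K_{ad}(\delta)\ge(1-o(1))\frac{L}{\min\{B,C\}}.$$

*If $p=q=1$, then $K_{ad}(\delta)\ge(2-o(1))\sqrt{\gamma L}/\log(d+1)$.*

This gains a factor $\log L$ over the necessary budget of [1] for $p<1$, and it applies to all strategies. For $p=1$ and $q<1$, it also shows that the budget $O(L/\log L)$ stated in [1, Theorem 4] is not sufficient.

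### C. Sufficient Budget

A *median* of a distribution on a tree is a node from which every direction carries mass at most $1/2$.

> **Algorithm 2** (parameters: a finite subtree $T$, $\lambda\in(0,1/2]$, and $\tau,\zeta>0$). Set $\ell_v=0$ for all $v\in T$, and repeat the following $K$ times.
> 1. Form the distribution $\pi^\circ_v\propto e^{\ell_v/\tau}$.
> 2. If $\max_v\pi^\circ_v>\lambda$, query a maximizer. Otherwise query a median of $\pi^\circ$.
> 3. On answer $y$, add $\log(W_{j(v)}(y)+\zeta)$ to each $\ell_v$. Here $j(v)$ is the direction of $v$ from the respondent, or $0$ if $v$ is the respondent.
>
> Output a node with the largest $\ell_v$.

***Rationale.*** The error is controlled by the second largest likelihood. Tempering by $\tau$ and capping the leader's mass at $\lambda$ give a smooth upper bound on it, which contracts under both kinds of query.

**Theorem 4.** *Let $C_-=\sup_{0<\lambda\le1/2}J(\lambda)$. Unless $p=q=1$,*

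$$K_{ad}(\delta)\le(1+o(1))\frac{L}{\min\{B,C_-\}}.$$

*We always have $C_-\ge C/2$. If $q\le1-1/d$ or $p\ge e^2/(1+e^2)\approx0.881$, then $C_-=C$ and hence*

$$K_{ad}(\delta)\sim\frac{L}{\min\{B,C\}}.$$

*If $p=q=1$, then $K_{ad}(\delta)\le(2+o(1))\sqrt{\gamma L}/\log2$.*

For example, take $d=3$ and $p=q=2/3$, a setting simulated in [1]. Then $B=\log(9/8)$ and $C=-\log(3^{-1/3}+2/9)<B$. The optimal budget is asymptotic to $L/C\approx11.3\,L$.

### D. Adaptivity Gap

Dividing the bounds of Theorems 1–4 gives the following.

**Theorem 5.** *For all $d,p,q$, we have $\log AG(\delta)\sim2\sqrt{\gamma L}$. If $p<1$ and $C_-=C$, then*

$$AG(\delta)\sim\frac{\kappa\min\{B,C\}}{\sqrt{\gamma L}}\,M(\delta).$$

*For every $p<1$, the gap is asymptotically between one half of this expression and the expression itself. If $p=1$ and $q<1$, then $AG(\delta)\sim BM(\delta)/L$. If $p=q=1$, then $AG(\delta)=\Theta(M(\delta)/\sqrt L)$.*

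## VI. Proofs

Implicit constants may depend on $d,p,q$ and on parameters declared fixed.

### A. The Limiting Snapshot

Start the diffusion at a fixed node $o$ and root $G$ there. Let $|v|$ be the depth of $v$, and let $f^N_v$ be the fraction of $G_N$ in its subtree.

We use the following Pólya urn result [5, Proposition 3.1 and Remark 1.3]. Almost surely $f_v^N\to f_v$ for every $v$. The *splits* $(f_z/f_v)_{z\text{ child of }v}$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors, with $d$ coordinates at $o$ and $b$ coordinates elsewhere.

For $v\ne o$, each $\log(f_v/f_z)$ is therefore exponential with rate $\alpha$. Since $b\alpha=1+\alpha$, for $h,k\ge1$ we get

$$\mathbb E\sum_{|v|=h}f_v^k\le\Big(\frac{1+\alpha}{k+\alpha}\Big)^{h-1}.\tag{7}$$

Taking $k=2$ gives

$$\mathbb P\Big(\max_{|v|=h}f_v\ge\eta\Big)\le\eta^{-2}(2/3)^{h-1}.\tag{8}$$

The event $\mathcal A=\{\max_{|v|=1}f_v<1/2\}$ has positive probability. On it, define the weights $u$ by (1), using the limits $f_v$. Let $P_v$ be the law of the answers when $v$ is the source. In either scheme, define the *risk*

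$$\rho_K(u)=\inf_{\text{strategies}}\sum_vu_vP_v(\hat v\ne v).$$

It is homogeneous and $1$-Lipschitz in $\ell^1$, and it is at most $U=\sum_vu_v$.

**Lemma 1.** *We have $\mathbb E[1_{\mathcal A}U^2]<\infty$ and $\mathcal E_N(K)\to\mathcal E(K):=\mathbb E[1_{\mathcal A}\,\rho_K(u)]$.*

*Proof.* On $\mathcal A$, each factor in (1) is at most $\min\{1,2f_z\}$. For $h\ge1$ it follows that $\sum_{|v|=h+1}u_v\le4\sum_{|z|=h}f_z^2$. The last sum is at most $1$ and has mean at most $(2/3)^{h-1}$, so its $L^2$ norms are summable. This proves the first claim.

Let $\chi(\cdot,T)$ be the uniform distribution on the centroids of $T$, and let $u_v^N=R(v,G_N)/R(o,G_N)$. Let $\varphi(v,T)\ge0$ be invariant under automorphisms of $G$. The quantity

$$\sum_{T\ni v,z}R(v,T)\,\varphi(v,T)\,\chi(z,T)/D_N$$

is symmetric in $v,z$, because an automorphism exchanges them. Setting one of the two nodes equal to $o$ and summing over the other gives

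$$\mathbb E\,\varphi(o,G_N)=\mathbb E\Big[\chi(o,G_N)\sum_vu_v^N\varphi(v,G_N)\Big].\tag{9}$$

If $\varphi$ is the optimal error probability given $T$, then (9) reads $\mathcal E_N(K)=\mathbb E[\chi(o,G_N)\rho_K(u^N)]$. If $\varphi$ indicates that some centroid is at distance at least $h$ from $v$, then (9) gives

$$\mathbb E\Big[\chi(o,G_N)\sum_{|v|\ge h}u_v^N\Big]\le\mathbb P\Big(\max_{|v|=h}f_v^N\ge\tfrac12\Big).$$

By (8), the right side vanishes as $N\to\infty$ and then $h\to\infty$. We may therefore truncate the weights at a fixed depth. Bounded convergence finishes the proof, since $\chi(o,G_N)\to1_{\mathcal A}$ almost surely and $u^N\le1$ whenever $\chi(o,G_N)>0$. ∎

From now on $x\to\infty$ and $n=n(x)$. Consider a node $v\ne o$ with $f_v=f$. Let $m(f,x')$ be the expected number of its descendants $z$, including $v$, such that $\prod_{w\in(v,z]}f_w\ge e^{-x'}$. This function is nondecreasing in both arguments. Let $m_\varepsilon(f,x')$ count only those $z$ that have a child $z'$ with $|\theta\log(1/f_{z'})-\beta|>\varepsilon$.

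**Lemma 2.** *Fix $\varepsilon>0$. Uniformly over $x^{-15}\le f\le1$ and $x'\le x+1$,*

$$m(f,x')=fn\big(e^{\theta(x'-x)}+o(1)\big),\qquad m_\varepsilon(f,x')=o(fn).$$

*Proof.* By monotonicity we may assume $x'\ge x-x^{2/3}$. We argue along an arbitrary sequence of admissible pairs $(f,x')$. Put $a=\lceil\alpha/\theta\rceil$, $t=\alpha/a$ and $g=\gamma/\alpha=b-1-\beta$. Then $t=\theta+O(\theta^2)$, and

$$tx'=ag+o(\sqrt a),\qquad ag+tx'=2\sqrt{\gamma x}+\theta(x'-x)+o(1).\tag{10}$$

*Change of measure.* Take a node $z$ lying $h$ generations below $v$, and let $Y=-t\log\prod_{w\in(v,z]}f_w$. Numbering the edges upward from $z$, we have

$$Y=ht\log(1/f)+\sum_{i=1}^hi\,\xi_i,$$

where the $\xi_i$ are independent exponential variables with rate $a$. Weight each $h\ge0$ and each outcome by $b^he^{-Y}$. Generation $h$ then has mass $\nu^ha!/(a+h)!$, where $\nu=abf^t=ab+O(\log x)$. By Stirling's formula and $(b-1)\alpha=1$, the total mass is

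$$Z=a!\,\nu^{-a}e^\nu\,\mathbb P(\mathrm{Poi}(\nu)\ge a)\sim\sqrt{2\pi a}\;e^{ag}f.$$

Under the normalized law $\tilde{\mathbb P}$, the variable $a+h$ is Poisson$(\nu)$ conditioned to be at least $a$. Given $h$, the $\xi_i$ are independent exponentials with rates $a+i$. Also,

$$m(f,x')=Ze^{tx'}\,\tilde{\mathbb E}\big[e^{-(tx'-Y)};\,Y\le tx'\big].\tag{11}$$

*Central limit theorem.* The variable $(h-(b-1)a)/\sqrt{ab}$ is asymptotically standard normal. Given $h$, the mean of $Y$ is

$$ht\log(1/f)+h-a\log(1+h/a)+O(1)=ag+(1-1/b)\big(h-(b-1)a\big)+o_P(\sqrt a).$$

Its variance is $\sum_{i\le h}i^2/(a+i)^2=a(b-1/b-2\beta+o_P(1))$. Apply Lyapunov's theorem conditionally on $h$. Since $(1-1/b)^2b+b-1/b-2\beta=2g$, the law of $(Y-ag)/\sqrt a$ tends to $\mathcal N(0,2g)$.

*Local limit.* By Chebyshev's inequality, $\tilde{\mathbb P}(h<a/2)=O(1/a)$. If $h\ge a/2$, at least $a/5$ of the variables $i\xi_i$ have mean at least $1/5$. The conditional characteristic function of $Y/\sqrt a$ at $s$ then has modulus at most

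$$\big(1+s^2/(25a)\big)^{-a/10}\le(1+s^2/250)^{-1}.$$

By Fourier inversion and dominated convergence, the density of $(Y-ag)/\sqrt a$ restricted to $\{h\ge a/2\}$ converges uniformly to the normal density. By (10), the expectation in (11) is thus asymptotic to $(4\pi ga)^{-1/2}$. Substituting this and (10) into (11) gives the first claim.

*Irregular nodes.* For a child $z'$ of $z$,

$$t\log(1/f_{z'})=t\log(1/f)+\xi_0+\sum_{i=1}^h\xi_i,$$

where $\xi_0$ is an independent exponential with rate $a$. Given $h$, this has mean $\log(1+h/a)+o(1)$ and variance $O(1/a)$. Two applications of Chebyshev's inequality show that $|\theta\log(1/f_{z'})-\beta|>\varepsilon$ has $\tilde{\mathbb P}$-probability $O(1/a)$. Hence $m_\varepsilon=O(Ze^{tx'}/a)=O(fn/\sqrt a)$. ∎

**Lemma 3.** *There are numbers $\varepsilon=\varepsilon_x\to0$, random variables $\Lambda_x\in[0,1]$ tending to $1$ in probability on $\mathcal A$, and events $\mathcal G_x\subset\mathcal A$ with the following properties for large $x$. We have $\mathbb P(\mathcal A\setminus\mathcal G_x)\le e^{-3x}$, and on $\mathcal G_x$:*

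1. *$\big|\#\{v:\sigma_v\ge s\}-\Lambda_xe^{-s}n\big|\le\varepsilon n$ for every $s\ge0$;*
2. *at most $\varepsilon n$ nodes of $V(x)$ fail to be $\varepsilon$-regular;*
3. *$|V(x')|\le2n(x')$ for every $x'\ge x/2$.*

*Proof.* First fix $\varepsilon>0$, and let $\eta=x^{-10}$. Reveal the splits of all nodes with $f_v>\eta$, and call this information $\mathcal F_0$. Let $D$ be the largest depth of these nodes. Let $\mathcal L$ be the set of their children with $f_v\le\eta$, so that $\sum_{v\in\mathcal L}f_v=1$. Define

$$\Lambda_x=\sum_{v\in\mathcal L}f_vu_v^\theta.$$

By (8), $\mathbb P(D>x^3)=o(e^{-x^2})$. We work on the $\mathcal F_0$-measurable event $\mathcal A\cap\{D\le x^3\}$. Each depth has at most $1/\eta$ revealed nodes. Hence the revealed nodes and $\mathcal L$ together number at most $x^{14}=o(n)$. The nodes of $\mathcal L$ with $f_v<x^{-15}$ have total fraction at most $1/x$.

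With probability tending to one, $D\le\log^2x$. In that case all other nodes of $\mathcal L$ satisfy $u_v\ge x^{-15(D+1)}$, so $u_v^\theta\to1$ uniformly over them. This proves $\Lambda_x\to1$ in probability.

*Conditional means.* Below $\mathcal L$, each generation multiplies the weight by at most $2\eta<1/e$. So $V(x)$ extends at most $x$ generations below $\mathcal L$. Over these generations, the factors $(1-f_z)^{-1}$ in (1) have product between $1$ and $e$.

Fix $s\ge0$ and put $x'=x-s/\theta$. For $v\in\mathcal L$, the conditional mean number of nodes of $V(x')$ in the subtree of $v$ lies between $m(f_v,x'+\log u_v)$ and $m(f_v,x'+\log u_v+1)$. The nodes with $f_v<x^{-15}$ contribute at most $x^{14}m(x^{-15},x+1)=o(n)$ in total. Lemma 2 therefore gives total conditional mean $n(\Lambda_xe^{-s}+o(1))$.

Below $\mathcal L$ we have $\sigma_z-\sigma_{z'}=\theta\log(1/f_{z'})+o(1)$ for each child $z'$ of $z$. So the same argument with $m_{\varepsilon/2}$ shows that the irregular nodes of $V(x)$ have conditional mean number $o(n)$.

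*Concentration.* Let $X$ be either of these two counts, restricted to nodes in or below $\mathcal L$. Let $\mathcal F_j$ reveal $j$ further generations of splits, and put $X_j=\mathbb E[X\mid\mathcal F_j]$. Then $X_{\lfloor x\rfloor+1}=X$.

Given $\mathcal F_j$, the increment $X_{j+1}-X_j$ is a centered sum of independent nonnegative variables, one for each node $j$ generations below $\mathcal L$. Each variable is the updated expected count in that node's subtree, so it is at most $1+b\,m(\eta,x+1)=O(\eta n)$. Their means sum to at most $X_j$. On $\{X_j\le2n\}$, Bernstein's inequality gives

$$\mathbb P\big(|X_{j+1}-X_j|>n/x^2\mid\mathcal F_j\big)\le2e^{-\Omega(x^6)}.$$

Since $X_0\le(1+o(1))n$, induction on $j$ shows that $|X-X_0|\le2n/x$ except with probability $o(e^{-x^2})$.

Apply this to the irregular count and to a sufficiently fine finite grid of values of $s$. Monotonicity in $s$ gives properties 1 and 2, with failure probability at most $e^{-x^2}$ for large $x$. Now let $\varepsilon\to0$ slowly enough. Property 3 follows by imposing property 1, with $s=0$, at every integer level at least $x/2$. The total failure probability is at most $e^{-3x}$. ∎

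We record three consequences, with $\varepsilon=\varepsilon_x$ from now on.

First, concavity gives $n(x')\le ne^{\theta(x'-x)}$. By property 3, on $\mathcal G_x$ we have

$$\sum_{v\notin V(x)}u_v\le\sum_{j\ge0}e^{-x-j}|V(x+j+1)|=O(ne^{-x}).\tag{12}$$

By Lemma 1 and Cauchy–Schwarz, $\mathcal A\setminus\mathcal G_x$ contributes only $O(e^{-3x/2})$ to $\mathcal E(K)$.

Second, fix $S>\beta$ and a nondecreasing function $\varphi$, and let $\varepsilon',\varepsilon''=O(\varepsilon)$. Property 1 and integration by parts give, uniformly on $\mathcal G_x$,

$$\sum_{z:\;S-\beta+\varepsilon'<\sigma_z\le S}\varphi(\sigma_z+\varepsilon'')=n\Big(\Lambda_x\int_{S-\beta}^Se^{-s}\varphi(s)\,ds+o(1)\Big).\tag{13}$$

Third, the levels $x_\pm=L+2\sqrt{\gamma L}\pm L^{1/3}$ satisfy $\sqrt{x_\pm}=\sqrt L+\sqrt\gamma+o(1)$. At these levels,

$$n\sim M(\delta),\qquad 1/\theta\sim\sqrt{L/\gamma},\qquad ne^{-x}=\Theta\big(\delta e^{\mp L^{1/3}}\big).\tag{14}$$

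### B. Proof of Proposition 1

Lowering slacks preserves feasibility, so $c$ is nondecreasing. For $s\ge\beta$ we claim that

$$b\,c(s-\beta)\le c(s)\le b\,c(s-\beta)+s/E_0.$$

For the left inequality, restrict an allocation to the $b$ subtrees of the root. For the right inequality, use optimal allocations on those subtrees and put $s/E_0$ on the root. Every pair whose path contains the root then satisfies (5) at $\lambda=1/2$.

Hence $d\kappa_S/dS=e^{-S}(c(S)-b\,c(S-\beta))$ lies in $[0,Se^{-S}/E_0]$ almost everywhere. This gives the limit and the error bound.

The allocation $r_v=\sigma_v/(2J(1/2))$ is feasible. Conversely, feasibility forces $C(r_v+r_z)\ge\sigma_z$ whenever $z$ is a child of $v$. Summing over edges yields

$$\frac{\sum_{v\in T_s}\sigma_v-s}{dC}\le c(s)\le\frac{\sum_{v\in T_s}\sigma_v}{2J(1/2)}.$$

The bounds on $\kappa$ follow, because $\int_{S-\beta}^Se^{-s}\sum_{v\in T_s}\sigma_v\,ds=\int_0^Sse^{-s}ds\to1$. ∎

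### C. Proof of Theorem 1

Fix an NA strategy that asks $k_v$ queries to each node $v$. Define the overlap

$$\omega(v,z)=\sum_y\min\{u_vP_v(y),\,u_zP_z(y)\},$$

where $y$ ranges over answer vectors. Queries off the path from $v$ to $z$ have the same law under both sources. Every output is wrong for at least one member of each pair. So the risk is at least the sum of $\omega$ over any family of disjoint pairs.

**Lemma 4.** *Let $p<1$ and $r=\theta k$. If the closed path from $v$ to $z$ receives $k'$ queries, then*

$$e^{-x-\Gamma_r(v,z)/\theta-O(\sqrt{k'})}\le\omega(v,z)\le e^{-x-\Gamma_r(v,z)/\theta}.$$

*Proof.* Let $Z(\lambda)=\sum_y(u_vP_v(y))^\lambda(u_zP_z(y))^{1-\lambda}$, summed over the common support. By (4) and (5), its minimum on $[0,1]$ is the stated upper bound. Clearly $\omega\le Z(\lambda)$.

At a minimizer $\lambda$, normalize the summands to a product law $Q$, and put $X=\log(u_vP_v/u_zP_z)$. Then

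$$\omega=Z(\lambda)\,\mathbb E_Q\min\{e^{(1-\lambda)X},e^{-\lambda X}\}.$$

The mean $\mathbb E_QX$ is the derivative of $\log Z$. It is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case the minimum inside the expectation is at least $e^{-|X-\mathbb E_QX|}$. Jensen's inequality and $\operatorname{Var}_QX=O(k')$ give the lower bound. ∎

Fix $\varepsilon_0>0$, put $x=x_-$, and suppose $K\le(1-\varepsilon_0)K^*(\delta)$. For a sufficiently small fixed $\varepsilon_1>0$, we work on $\mathcal G_x\cap\{\Lambda_x\ge1-\varepsilon_1\}$. The probability of this event tends to $\mathbb P(\mathcal A)>0$. We show that on it

$$\rho_K(u)\ge n\,e^{-x-O(x^{1/4})}.\tag{15}$$

By (14), this implies $\mathcal E(K)>\delta$ for small $\delta$.

*Case $p<1$.* Fix a large $S$. Consider the nodes $z$ with $S-\beta+\varepsilon<\sigma_z\le S$. Discard $z$ if it, or a descendant within $S/\beta$ generations, is an irregular node of $V(x)$. By property 2, this discards $o(n)$ nodes.

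For a remaining $z$, put $s_z=\sigma_z-2S\varepsilon$. Since $S/\beta\le2S$, induction shows that every descendant at generation $j\le s_z/\beta$ is regular and has slack at least

$$\sigma_z-j(\beta+\varepsilon)\ge s_z-j\beta\ge0.$$

These descendants form a copy of $T_{s_z}$ whose slacks are at least those of Definition 1. The copies are disjoint, because the children of $z$ have slack at most $S-\beta+\varepsilon$.

By (13), $\sum_zc(s_z)=n(\Lambda_x\kappa_S+o(1))$. By (14), $\theta K\le(1-\varepsilon_0+o(1))\kappa n$. For large $S$ and small $\varepsilon_1$, the first quantity exceeds the second by $\Omega(n)$. Since $c(s_z)\le c(S)$, there are $\Omega(n)$ copies that each receive fewer than $c(s_z)/\theta$ queries.

On each such copy, $r=\theta k$ is infeasible. The copy therefore contains a pair with $\Gamma_r<0$, whose path receives $O(\sqrt x)$ queries. Lemma 4 gives $\omega\ge e^{-x-O(x^{1/4})}$ for that pair. Summing over the copies proves (15).

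*Case $p=1$, $q<1$.* Here $\Omega(n)$ nodes of $V(x)$ are never queried. Pair all of them, except possibly one, so as to minimize the total distance within pairs. The connecting paths are edge-disjoint, since two paths sharing an edge could be shortened by exchanging endpoints.

Each node lies on at most $d$ of the paths, so the paths receive at most $dK=O(n)$ queries in total. Hence $\Omega(n)$ paths receive $O(1)$ queries each, all at interior nodes. Since $\sum_y\min\{W_1(y),W_2(y)\}>0$, each of the corresponding pairs has $\omega=\Omega(e^{-x})$. This proves (15).

*Case $p=q=1$.* Removing $K$ respondents from $G$ leaves at most $bK+1$ components. Sources in the same component produce identical answers. So at most $dK+1$ nodes can be identified correctly, and $\rho_K(u)\ge(|V(x)|-dK-1)e^{-x}=\Omega(ne^{-x})$. ∎

### D. Proof of Theorem 2

Put $x=x_+$ and work on $\mathcal G_x$. By (12) and (14), it suffices to obtain risk $O(ne^{-x})$ within the claimed budget.

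*Case $p<1$.* Fix a large $S$ and run Algorithm 1 with $\varepsilon=\varepsilon_x$.

We first check the embedding in step 2. In a component with top node $z$, a node $j$ generations below $z$ has slack between $0$ and $\sigma_z-j(\beta-\varepsilon)$. Thus $j\le2S$, and this slack is at most $\sigma_z+2S\varepsilon-j\beta$. So the component embeds in $T_{\sigma_z+2S\varepsilon}$, with slacks at most those of Definition 1. In particular it has bounded size.

Next we bound the cost. By property 3, $\#\{v:\sigma_v>s\}\le2ne^{-s}+2n(x/2)$, and this count vanishes for $s\ge\theta x$. Together with property 2, this bounds the cost of step 1 by

$$\frac n\theta\Big(\frac{2(S+4)e^{-S}}{E_0}+o(1)\Big).$$

The top node of a component has its parent in $H$. Either that parent is irregular, which happens for $o(n)$ components, or $S-\beta-\varepsilon<\sigma_z\le S$. By (13), step 2 costs at most $(\kappa_S+o(1))n/\theta$, including the $O(n)$ queries due to rounding. Since $S$ is arbitrary and $\kappa_S\le\kappa$, a budget of $(\kappa+o(1))n/\theta\sim K^*(\delta)$ suffices.

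Finally we bound the risk. It is at most the tail (12) plus the sum of $\omega(v,z)$ over pairs in $V(x)$. There are $O(n)$ pairs that lie inside a single component. Each has $\omega\le e^{-x}$, by feasibility and Lemma 4.

For any other pair, the closed path contains a node $w\in H$ with $\max\{\sigma_w,S\}\ge\max\{\sigma_v,\sigma_z\}$. Indeed, if the larger of the two slacks exceeds $S$, take that endpoint. Otherwise take any node of $H$ on the path. Choosing $\lambda=1/2$ in (5) gives $\Gamma_r(v,z)\ge3$. These pairs contribute $O(n^2e^{-x-3/\theta})$, which is $o(ne^{-x})$ because $n=O(e^{2\gamma/\theta})$ and $\gamma<1$.

*Case $p=1$, $q<1$.* Query each node of $V(x)$ once. This costs at most $(1+o(1))n$ and identifies every source in $V(x)$.

*Case $p=q=1$.* Query each node of $H$ once, at cost at most $(e^{-S}+o(1))n$. In each component, embedded in $T_s$ as above, query the nodes at odd height above the leaves of $T_s$. Every edge of $V(x)$ now has a queried endpoint, so all sources in $V(x)$ give distinct answers.

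A component costs at most $b^{\lfloor s/\beta\rfloor+1}/(b^2-1)$. We have $\int_{S-\beta}^Se^{-s}b^{\lfloor s/\beta\rfloor}ds=1-1/b$. By (13), the total cost is therefore at most $(1/d+e^{-S}+o(1))n$. Let $S\to\infty$. ∎

### E. Proof of Theorem 3

For the first statement, it suffices to prove $\mathcal E(K)\ge e^{-(\min\{B,C\}+o(1))K}$ as $K\to\infty$. We treat the two exponents separately, and we may assume that exactly $K$ queries are made.

*The exponent $C$, for $p<1$.* This is the two-hypothesis bound of [12], [13]. We include a proof that also covers $q=1$.

On $\mathcal A$, some child $z$ of $o$ has $u_z\ge1/b$. Hence the risk is at least $b^{-1}\sum_y\min\{P_o(y),P_z(y)\}$. Restrict to transcripts that are possible under both sources, and let $\ell,\ell'$ be their log-likelihoods so far. Define

$$\psi=-\tau\log(e^{-\ell/\tau}+e^{-\ell'/\tau})\le\min\{\ell,\ell'\},\qquad\lambda=\frac{e^{-\ell/\tau}}{e^{-\ell/\tau}+e^{-\ell'/\tau}}.$$

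By Hoeffding's lemma, increments $\Delta,\Delta'$ of the log-likelihoods change $\psi$ by at least $\lambda\Delta+(1-\lambda)\Delta'-O(1/\tau)$. The sum of $e^{\lambda\Delta+(1-\lambda)\Delta'}$ over the next answer is $e^{-J(\lambda)}$, $e^{-J(1-\lambda)}$ or $1$, according to the respondent. So it is at least $e^{-C}$. Iterating with $\tau=\sqrt K$ gives

$$\sum_y\min\{P_o(y),P_z(y)\}\ge e^{-CK-O(\sqrt K)}.$$

If $q=1$, then $e^{-J(\lambda)}\ge1-p=e^{-B}$. So $C\le B$, and that case is complete.

*The exponent $B$, for $q<1$.* Fix $k\ge2$ and a path $z_1,\dots,z_k$ descending from a child $z_1$ of $o$. For each $i$, choose a child $z_i'$ of $z_i$ off this path. Let $\Omega$ be the set of nodes exactly $\lceil2\log_bK\rceil$ generations below some $z_i'$. It consists of $k$ equal blocks, and $K^2\le|\Omega|=O(K^2)$.

The paths from $o$ to $\Omega$ contain $O(K^2)$ edges. With probability tending to one, every split ratio on these edges exceeds $K^{-3/\alpha}$. On $\mathcal A$ this implies $\min_{v\in\Omega}u_v\ge e^{-O(\log^3K)}$.

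At any respondent, two directions $i\ne j$ together contain all but at most one block of $\Omega$. Let $\mu_i,\mu_j$ be the fractions of $\Omega$ in these directions, and put $t=\mu_i/(\mu_i+\mu_j)$. Define an auxiliary answer law at this respondent by

$$Q(y)=W_i(y)^tW_j(y)^{1-t}e^{J_1(t)}.$$

Since $q<1$, the laws $Q,W_1,\dots,W_d$ have the same support. Their log-ratios are bounded by a constant $c_0=c_0(d,p,q)$.

When the answer is $y$, give each $v\in\Omega$ the score $\log(W_{j(v)}(y)/Q(y))$, or $0$ if $v$ is the respondent. For every $y$ in the support, the average score over $\Omega$ is at least

$$-(\mu_i+\mu_j)J_1(t)-c_0/k\ge-B-c_0/k.$$

Now run the strategy with these auxiliary answers. On every transcript, the total scores are at most $c_0K$ and have average at least $-(B+c_0/k)K$. So a positive fraction of $\Omega$, independent of $K$, has total score at least $-(B+2c_0/k)K$.

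For large $K$ this fraction contains more than $K+1$ nodes. One of them is neither queried nor output. Its total score is exactly the log-ratio of the transcript's probability under that source to its auxiliary probability. Summing over transcripts gives

$$\sum_{v\in\Omega}P_v(\hat v\ne v)\ge e^{-(B+2c_0/k)K}.$$

Multiply by $\min_{v\in\Omega}u_v$, take expectations, and let $K\to\infty$ and then $k\to\infty$.

*The case $p=q=1$.* At most $(d+1)^K$ sources can be identified correctly. Take $x=x_-$. With probability tending to $\mathbb P(\mathcal A)$, we have $\mathcal A$ and $|V(x)|\ge n/2$. If $(d+1)^K\le n/4$, the risk is then at least $ne^{-x}/4$. Now apply (14). ∎

### F. Proof of Theorem 4

Fix $\lambda\in(0,1/2]$ and $\zeta>0$. For a probability vector $\mu=(\mu_0,\dots,\mu_d)$, let

$$F(\mu)=\sum_y\prod_{j=0}^d(W_j(y)+\zeta)^{\mu_j},$$

$$F_*=\max\big\{F(\lambda,1-\lambda,0,\dots,0),\ F(0,\tfrac12,\tfrac12,0,\dots,0)\big\}.$$

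As $\zeta\to0$, we have $F_*\to e^{-\min\{J(\lambda),B\}}$.

**Lemma 5.** *We have $F(\mu)\le F_*$ if $\mu_0=\lambda$. The same holds if $\mu_0\le\lambda$ and $\mu_j\le1/2$ for all $j\ge1$.*

*Proof.* The function $F$ is convex and is symmetric in $\mu_1,\dots,\mu_d$. This gives the first claim.

For the second claim, it suffices to check the extreme points of the constraint polytope. At such a point, at most one coordinate lies strictly between its bounds. If $0<\mu_0<\lambda$, all other coordinates lie in $\{0,1/2\}$, which is incompatible with total mass one. So either $\mu_0=\lambda$, or $\mu_0=0$ and exactly two coordinates equal $1/2$. ∎

**Lemma 6.** *If $|T|\ge2$ and $\tau=\sqrt{K/\log|T|}$, then Algorithm 2 satisfies*

$$\sum_{v\in T}P_v(\hat v\ne v)\le|T|\,F_*^K\,e^{O(\sqrt{K\log|T|})}.$$

*Proof.* Let $\operatorname{Ent}$ denote entropy. With $\pi$ ranging over distributions on $T$, define

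$$\Phi_i(\ell)=\max_{\pi:\,\pi_i\le\lambda}\{\langle\pi,\ell\rangle+\tau\operatorname{Ent}(\pi)\},\qquad\Phi=\min_{i\in T}\Phi_i.$$

Then $\Phi(0)\le\tau\log|T|$. Point masses show that $\Phi(\ell)$ is at least the second largest coordinate of $\ell$.

The minimum is attained at any $i$ with the largest $\ell_i$. To see this, take $\pi$ feasible for $\Phi_i$, and let $j\ne i$. If $\pi_j\le\lambda$, then $\pi$ is feasible for $\Phi_j$. Otherwise, exchanging $\pi_i$ and $\pi_j$ makes it feasible for $\Phi_j$ without lowering the objective.

Fix such an $i$, choosing the queried maximizer when the algorithm queries one. Let $\pi$ attain $\Phi_i(\ell)$. The unconstrained maximizer is $\pi^\circ$, so there are two cases.

- If $\pi_i^\circ>\lambda$, then $\pi_i=\lambda$ by strict concavity, and the algorithm queries $i$.
- Otherwise $\pi=\pi^\circ$, all its atoms are at most $\lambda$, and the algorithm queries its median.

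Let $\mu_0$ be the $\pi$-mass of the respondent and $\mu_j$ the mass in direction $j$. In both cases Lemma 5 gives $F(\mu)\le F_*$.

The maximizer $\pi$ has full support. For every feasible $\pi'$, first-order optimality and Pinsker's inequality give

$$\langle\pi',\ell\rangle+\tau\operatorname{Ent}(\pi')\le\Phi_i(\ell)-\tau D(\pi'\|\pi)\le\Phi_i(\ell)-\tfrac\tau2\|\pi'-\pi\|_1^2.$$

Consequently, for any increment $\Delta$,

$$\Phi(\ell+\Delta)\le\Phi_i(\ell+\Delta)\le\Phi(\ell)+\langle\pi,\Delta\rangle+\frac{\|\Delta\|_\infty^2}{2\tau}.$$

The increment $\Delta_y$ caused by answer $y$ is bounded, because $\zeta>0$. It satisfies $\sum_ye^{\langle\pi,\Delta_y\rangle}=F(\mu)$. Therefore

$$\sum_ye^{\Phi(\ell+\Delta_y)}\le e^{\Phi(\ell)}\,F_*\,e^{O(1/\tau)}.$$

After $K$ steps, the sum of $e^\Phi$ over all transcripts is at most $F_*^Ke^{\tau\log|T|+O(K/\tau)}$. On each transcript, every $v\ne\hat v$ in $T$ has likelihood at most $e^{\ell_v}\le e^\Phi$. Summing over these nodes and over transcripts proves the lemma. ∎

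Suppose $(p,q)\ne(1,1)$. Apply Lemma 6 to $T=V(2L)$ on $\mathcal G_{2L}$. Here $\log|T|=O(\sqrt L)$ and all weights are at most one. By (12) and the sentence following it, for $K=\Theta(L)$ we get

$$\mathcal E(K)\le F_*^K\,e^{O(L^{3/4})}+o(\delta).$$

Choosing $\lambda$ nearly optimal and $\zeta$ small proves the stated budget.

If $p=q=1$, repeatedly query a centroid of the remaining part of $V(x_+)$. Each answer identifies the source or halves the candidates. So $\log_2n(x_+)+O(1)$ queries suffice.

It remains to compare $C_-$ with $C$. Both are infinite if $p=1$, so let $p<1$. Concavity and nonnegativity of $J$ give $C_-\ge J(1/2)\ge C/2$. Also $C_-=C$ whenever $J'(1/2)\le0$.

Let $X$ equal $dq$ with probability $1/d$, and $d(1-q)/b$ otherwise. Then $\mathbb EX=1$, and for $0<\lambda<1$,

$$e^{-J(\lambda)}=p^\lambda(1-p)^{1-\lambda}+(1-p)^\lambda p^{1-\lambda}\,\mathbb EX^{1-\lambda}.$$

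Differentiating shows that $J'(1/2)\le0$ is equivalent to

$$\big(1-\mathbb E\sqrt X\big)\log\frac p{1-p}\ge\mathbb E\big[\sqrt X\log X\big].\tag{16}$$

The left side is nonnegative. Since $\sqrt X\log X\le2(X-\sqrt X)$, inequality (16) holds whenever $\log(p/(1-p))\ge2$.

Finally, suppose $q\le1-1/d$. Write the two values of $X$ as $e^{2s}$ and $e^{-2s'}$, with $s,s'>0$. We have $d^2q(1-q)\ge b$, which means $s\ge s'$. Using $\mathbb EX=1$,

$$\mathbb E\big[\sqrt X\log X\big]=\frac{e^{2s}-1}{d}\Big(\frac s{\sinh s}-\frac{s'}{\sinh s'}\Big)\le0.$$

So (16) holds in this case too. ∎

## VII. Conclusion

We determined the optimal non-adaptive budget for source finding on regular trees to first order, for all truthfulness parameters. For adaptive querying we determined the order in every case. With noisy answers, we also found the exact constant whenever $q\le1-1/d$ or $p\ge e^2/(1+e^2)$. Two constants remain open: the adaptive constant in the complementary range, where our bounds differ by at most a factor of two, and the coefficient of $\sqrt L$ for noiseless adaptive search.
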